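\documentclass[12pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\head}[1]{\vspace{.5em}\noindent\textit{\textbf{#1}}}

\begin{document}

\title{Short Proofs of the Outer Bound and a Corrected Inner Bound for the Multiaccess Wiretap Channel with a Conferencing Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Awan, Zaidi and Vandendorpe stated outer and inner bounds on the capacity-equivocation region of a discrete memoryless multiaccess channel in which the source reaches a helper through a rate-limited link. We give a short proof of the outer bound exactly as stated. The inner bound cannot be proved as stated, because it is false: it promises perfect secrecy at a positive rate on a channel where the receiver and the eavesdropper see the same output. We add one missing inequality and give a short proof of the corrected bound, with no typical sequences, covering lemma or elimination of rates. The correction removes only those pairs that the information quantities in the original bound cannot guarantee. Like the original coding scheme, ours sends random bits over the link, and we show that the bound fails if this is forbidden.
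\end{abstract}

\begin{IEEEkeywords}
Multiaccess channel, wiretap channel, conferencing, equivocation, privacy amplification.
\end{IEEEkeywords}

\section{Introduction}

Channel noise can protect a message even when no key is shared. Wyner \cite{wyner} found the tradeoff between rate and equivocation for a degraded eavesdropper, and Csisz\'ar and K\"orner \cite{csiszar} found it for a general one. A second transmitter can improve this tradeoff without knowing the message, by sending a randomly chosen codeword \cite{lai,tang,marina}. If it can be reached over a link, as in the conferencing model of Willems \cite{willems}, it can also carry part of the message.

Awan, Zaidi and Vandendorpe \cite{awan} combined these two roles in a single helper. Their main result is a pair of bounds on the capacity-equivocation region in the discrete memoryless (DM) case: an outer bound \cite[Theorem 1]{awan} and an inner bound \cite[Theorem 2]{awan}. These two bounds are the subject of the present paper.

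Several coding theorems are close to the inner bound. Tang \textit{et al.} \cite{tang} treat a helper with no link, using double binning and a comparison of the decoding regions of the two receivers. In \cite{tanggf} they treat cooperation through feedback, using rate splitting and block Markov coding. Secrecy rate regions for two conferencing senders are given by Xu, Ding and Dai \cite{xu} and by Wiese and Boche \cite{wiese}. The latter prove strong secrecy through concentration estimates and a division of the input distributions into several cases. Strong secrecy can also be derived from resolvability theorems for the multiaccess channel (MAC) \cite{frey}.

\head{Contributions.} We prove the outer bound at full strength. One of its auxiliary variables can be taken constant, and the two inequalities that involve the link then follow from the other two. No converse for the conference is needed.

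The inner bound is false as published, so we prove a corrected version. The correction is one additional inequality. It changes nothing when the link has capacity zero or the helper injects no noise codeword, and Theorem~\ref{necessary} shows that it cannot be weakened in terms of the quantities that appear in the bound. We know of no earlier correction.

The main simplification is in the proof of the inner bound. We use a code with three explicit rates, and a single likelihood estimate serves for both the receiver and the eavesdropper. A random partition of this code then gives every pair in the region, and also strong secrecy. Since the partition ignores the layers of the code, we never have to distribute dummy bits among them. This removes the rate splitting and the case distinctions of the proofs mentioned above. No coding theorem is quoted.

The layered codebook is that of \cite{awan}, which builds on \cite{willems,lai}, and the individual tools are known. The telescoping form of the Csisz\'ar--K\"orner converse appears in Hou and Kramer \cite{hou}. Averaging the likelihood of a competing codeword is the method of Lomnitz and Feder \cite{lomnitz}; see also \cite{yassaee}. Comparing two output laws by Markov's inequality is a standard information-spectrum step \cite{verdu}. Our use of Jensen's inequality is the privacy amplification argument of Bennett \textit{et al.} \cite{bennett}, and placing an inverted hash function in front of a channel code is familiar from \cite{bellare,tyagi}.

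Section II fixes the model. Section III states the bounds and discusses the correction, and Section IV concludes. The proofs are in the appendices.

\head{Notations.} All alphabets, including those of auxiliary variables, are finite. Logarithms are binary, $X_i^n=(X_i,\ldots,X_n)$, $X^n=X_1^n$ and $[x]^+=\max\{x,0\}$. For the two channel inputs and their auxiliary variables, the subscripts $1$ and $2$ name the encoder. A single-letter law applied to sequences means the product law. An event holds \emph{with high probability} (w.h.p.) if the probability of its complement decays exponentially in $n$. Besides the inequalities of Markov, Jensen and Fano, we use two standard facts.
\begin{itemize}
\item (Hoeffding) The average of $n$ i.i.d.\ bounded random variables is w.h.p.\ within any fixed positive distance of its mean.
\item (Carath\'eodory) A convex combination of points of $\mathbb R^r$ is a convex combination of at most $r+1$ of them.
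\end{itemize}

\section{Channel Model and Definitions}

A memoryless channel $p(y,z|x_1,x_2)$ connects Encoder 1 (the source) and Encoder 2 (the helper) to a receiver, who observes $Y^n$, and an eavesdropper, who observes $Z^n$. A noiseless link of capacity $C_{12}\ge0$ runs from Encoder 1 to Encoder 2. The message $W$ is uniform on a set $\mc W$ and is given only to Encoder 1.

\begin{definition}\label{code}
A code of length $n$ consists of a stochastic map $W\mapsto(X_1^n,G)$, where the conference message $G$ takes at most $2^{nC_{12}}$ values, a stochastic map $G\mapsto X_2^n$ with its own independent randomness, and a decoder $Y^n\mapsto\hat W$. Its error probability is $P_e^n=\Pr\{\hat W\ne W\}$. The conference is \emph{deterministic} if $G$ is a function of $W$.
\end{definition}

\begin{definition}
A pair $(R,R_e)$ of nonnegative numbers is achievable if there are codes with
\[
\tfrac1n\log|\mc W|\to R,\qquad P_e^n\to0,\qquad \liminf_{n\to\infty}\tfrac1nH(W|Z^n)\ge R_e .
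\]
\end{definition}

The set of achievable pairs is the capacity-equivocation region. It is closed by a diagonal argument. It is convex because message lengths, conference lengths and equivocations add when independent codes are concatenated.

\begin{remark}
The definitions and the converse in \cite{awan} treat $G$ as a function of $W$, but the coding scheme there sends part of a randomized index over the link. Definition~\ref{code} allows this. Our outer bound therefore holds under both conventions. The inner bound needs the randomized one, by part 2 of Theorem~\ref{necessary}. The role of randomized conferencing is also stressed in \cite{wiese}.
\end{remark}

\section{Discrete Memoryless Case}

\subsection{Outer Bound}

The first result is \cite[Theorem 1]{awan}.

\begin{theorem}\label{outer}
If $(R,R_e)$ is achievable, there is a Markov chain $U\leftrightarrow(V_1,V_2)\leftrightarrow(X_1,X_2)\leftrightarrow(Y,Z)$ with
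\begin{align}
R&\le\min\{I(V_1,V_2;Y),\ I(V_1;Y|V_2)+C_{12}\},\notag\\
R_e&\le R,\label{eq:outer}\\
R_e&\le\min\{I(V_1,V_2;Y|U),\ I(V_1;Y|V_2,U)+C_{12}\}-I(V_1,V_2;Z|U).\notag
\end{align}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{remark}
Replacing $(V_1,V_2)$ by $((V_1,V_2),\text{constant})$ can only relax \eqref{eq:outer}. The region in Theorem~\ref{outer} thus does not depend on $C_{12}$. It is the region of \cite{csiszar} for a single sender who controls both inputs.
\end{remark}

\begin{remark}
The proof in \cite{awan} takes $U_i=(Y^{i-1},Z_{i+1}^n)$, $V_{1,i}=(W,Z_{i+1}^n)$ and $V_{2,i}=(G,Y^{i-1})$. This choice need not satisfy \eqref{eq:outer}. Let $Y=Z=X_1$ be binary, send $n$ message bits uncoded, and let $G$ be their parity. Then $I(V_1;Y|V_2,U)=0$ and $I(V_1,V_2;Z|U)=1$, so for $0<C_{12}<1$ the last bound is negative. Taking $V_2$ constant repairs the argument as well as shortening it.
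\end{remark}

\subsection{Inner Bound}

Call a distribution \emph{admissible} if it factors as
\[
p(u)p(v|u)p(v_1|v,u)p(v_2|v,u)p(x_1|v_1)p(x_2|v_2)p(y,z|x_1,x_2).
\]
For such a distribution, write
\begin{align*}
S&=I(V_1,V_2;Y|U),& A&=I(V_1;Y|V_2,V,U),& B&=I(V_2;Y|V,U),\\
E&=I(V_1,V_2;Z|U),& D&=I(V_2;Z|V_1,V,U),& N&=\min\{B,D\},
\end{align*}
and put $R^*=\min\{S,A+C_{12}\}$. Since $(U,V)\leftrightarrow(V_1,V_2)\leftrightarrow(Y,Z)$ is a Markov chain, the chain rule gives
\begin{equation}\label{eq:chain}
S=I(V;Y|U)+B+A,\qquad E=I(V,V_1;Z|U)+D.
\end{equation}
In this notation, \cite[Theorem 2]{awan} asserts the achievability of the closed convex hull of the pairs that satisfy
\begin{equation}\label{eq:published}
R_e\le R\le R^*,\qquad R_e\le[R^*+N-E]^+
\end{equation}
for some admissible distribution.

To see that this is false, let $Y=Z=X_2$ be binary and $C_{12}=1$. Take $U,V,V_1$ constant and $V_2=X_2$ uniform. Then $R^*=N=E=1$, so \eqref{eq:published} admits $(R,R_e)=(1,1)$. However, every reliable code has $H(W|Z^n)=H(W|Y^n)=o(n)$ by Fano's inequality. The corrected statement is as follows.

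\begin{theorem}\label{inner}
With randomized conferencing allowed, every pair is achievable that lies in the closed convex hull of the nonnegative pairs satisfying both \eqref{eq:published} and
\begin{equation}\label{eq:missing}
R_e\le[S-E]^+
\end{equation}
for some admissible distribution. Moreover, for each admissible distribution, every rate
\[
0\le R<\Delta:=\min\{R^*+N,\,S\}-E
\]
is achievable with strong secrecy, that is, with $I(W;Z^n)\to0$.
\end{theorem}

\begin{IEEEproof}[Outline of Proof]
The code has a conferenced index, a private index of Encoder 1 and a noise index of Encoder 2. One likelihood estimate shows that the receiver finds the first two indices. The same estimate shows that the eavesdropper assigns them posterior probability at most about $2^{-n\Delta}$. The message is a random balanced function of these two indices, so its equivocation rate is at least about $\min\{R,\Delta\}$. Appendix~\ref{app:inner} gives the complete proof.
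\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:missing} is redundant when $R^*+N\le S$. By \eqref{eq:chain}, this holds if $N=0$ or $C_{12}\le I(V;Y|U)$. In these cases Theorem~\ref{inner} gives \eqref{eq:published} unchanged. They include $C_{12}=0$ and $V=V_2$, and so cover the specializations in \cite[Remarks 3 and 4]{awan}.
\end{remark}

\begin{remark}
The union bound in \cite[Appendix II]{awan} keeps the noise index fixed, although the receiver does not know it. The noise rate is therefore never charged against the sum rate $S$, and this is how \eqref{eq:missing} is lost. Constraints of the form \eqref{eq:missing} are present in \cite{tang,tanggf,wiese}.
\end{remark}

\subsection{Necessity of the Restrictions}

The next result is not used in the proofs of the two bounds. It explains why Theorem~\ref{inner} takes the form it does.

\begin{theorem}\label{necessary}
\begin{enumerate}
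\item Let $S,A,N,E\ge0$ satisfy $A+N\le S$ and $N\le E$. There are a channel and an admissible distribution with these values such that, for every $C_{12}$, all achievable pairs obey \eqref{eq:missing}.
\item There is a channel with $C_{12}=1$ for which some pair satisfying \eqref{eq:published} and \eqref{eq:missing} is not achievable with a deterministic conference.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:necessary}.
\end{IEEEproof}

By \eqref{eq:chain}, every admissible distribution meets the hypotheses of part 1. Hence, for given $S,A,N,E$ and $C_{12}$, a pair in \eqref{eq:published} is achievable on all channels that realize these values if and only if it satisfies \eqref{eq:missing}.

\section{Conclusion}

For the DM model, the outer bound of \cite{awan} holds as stated and follows from a telescoping sum. The inner bound holds, with randomized conferencing, once \eqref{eq:missing} is added, and it follows from one likelihood estimate and a random partition. We have not treated the Gaussian model. The lower bound \cite[Corollary 2]{awan} for that model is an evaluation of \eqref{eq:published}, so it needs to be revised as well.

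\appendices

\section{Proof of Theorem \ref{outer}}\label{app:outer}

We take $V_2$ constant. As $C_{12}\ge0$, each minimum in \eqref{eq:outer} then equals its first term. Also, $R_e\le R$ because $H(W|Z^n)\le\log|\mc W|$. Two inequalities remain.

Given a code, let $U_i=(Y^{i-1},Z_{i+1}^n)$, and let $J$ be an independent uniform index in $\{1,\ldots,n\}$. Set $U=(J,U_J)$, $X=(X_{1,J},X_{2,J})$, $Y=Y_J$ and $Z=Z_J$. The channel is memoryless, so $(U,W)\leftrightarrow X\leftrightarrow(Y,Z)$.

\head{Bound on the equivocation rate.} Since $(U_i,Y_i)=(U_{i+1},Z_{i+1})$ for $i<n$, the following sum telescopes:
\begin{align}
H(W|Z^n)-H(W|Y^n)&=\sum_{i=1}^n\big[H(W|U_i,Z_i)-H(W|U_i,Y_i)\big]\notag\\
&=n\big[I(W;Y|U)-I(W;Z|U)\big].\label{eq:tele}
\end{align}

\head{Bound on the transmission rate.} By the chain rule,
\begin{equation}\label{eq:rate}
H(W)-H(W|Y^n)=\sum_{i=1}^nI(W;Y_i|Y^{i-1})\le nI(U,W;Y).
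\end{equation}
Fano's inequality gives $H(W|Y^n)=o(n)$. So $V_1=(U,W)$ satisfies both remaining inequalities up to $o(1)$.

\head{Passage to the limit.} We remove the $o(1)$ by the usual reduction of alphabets \cite{csiszar}. Let $d=|\mc X_1||\mc X_2|$. For each $u$, Carath\'eodory's theorem replaces $p(w|u)$ by a law with at most $d+2$ atoms that preserves $p(x|u)$, $H(Y|W,U=u)$ and $H(Z|W,U=u)$. It then replaces $p(u)$ by a law with at most $d+2$ atoms that preserves $p(x)$, $H(Y|U,W)$ and $I(W;Y|U)-I(W;Z|U)$. The right-hand sides of \eqref{eq:tele} and \eqref{eq:rate} are unchanged. After relabeling, the laws $p(u,w,x)$ lie in a simplex that does not depend on $n$. By continuity, any limit point satisfies \eqref{eq:outer} with $V_1=(U,W)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{inner}}\label{app:inner}

Fix an admissible distribution. Together, \eqref{eq:published} and \eqref{eq:missing} say that $R\le R^*$ and $R_e\le\min\{R,[\Delta]^+\}$. The achievable region is closed and convex and contains $(0,0)$, so it suffices to treat $0\le R<R^*$. Choose
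\[
R_0=R^*-A,\qquad R_1=A,\qquad R_2=\min\{N,\,S-R^*\}.
\]
These rates are nonnegative, $R_0\le C_{12}$, and $R_0+R_1+R_2=\Delta+E\le S$. Fix $0<\delta<(R^*-R)/2$, and let $k_j=\lfloor n[R_j-\delta]^+\rfloor$ and $k=\lfloor nR\rfloor$. Then $k\le k_0+k_1$ for large $n$.

\head{Random Coding.} The index $m_j$ ranges over $\{0,1\}^{k_j}$. Draw $U^n$ from $p(u)$, and then each $V^n(m_0)$ from $p(v|u)$. Given $U^n$ and $V^n(m_0)$, draw each $V_1^n(m_0,m_1)$ from $p(v_1|v,u)$ and each $V_2^n(m_0,m_2)$ from $p(v_2|v,u)$. All draws are conditionally independent. Call this codebook $\mc B$. Independently, choose $f$ uniformly among the maps from $\{0,1\}^{k_0+k_1}$ onto $\mc W=\{0,1\}^k$ whose fibers have equal size.

\head{Encoding.} Encoder 1 picks $K=(M_0,M_1)$ uniformly in $f^{-1}(W)$ and sends $G=M_0$ over the link. Encoder 2 picks $M_2$ uniformly. Encoder $j$ obtains its input by passing $V_j^n(M_0,M_j)$ through $p(x_j|v_j)$.

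Thus $M=(M_0,M_1,M_2)$ is uniform and independent of $(\mc B,f)$. It follows that the selected codewords and the outputs are i.i.d.\ over time with the chosen law, and that $f$ is independent of $(\mc B,M,Z^n)$.

\head{Decoding.} For $O\in\{Y,Z\}$ and $m=(m_0,m_1,m_2)$, define the likelihood
\[
L_O(m)=p\big(O^n\,\big|\,V_1^n(m_0,m_1),V_2^n(m_0,m_2)\big).
\]
The receiver finds a triple $m$ that maximizes $L_Y$ and outputs $f(m_0,m_1)$.

\head{Probability of Error Analysis.} Each row below specifies an output $O$, a set $\mc M$ of triples, and the variables $T$ whose codewords these triples share with $M$.
\[
\begin{array}{c|l|l|l|l}
O&\mc M&T&\text{rate }\rho&I(V_1,V_2;O|T)\\\hline
Y&m_0\ne M_0&U&R_0+R_1+R_2&S\\
Y&m_0=M_0,\ m_1\ne M_1,\ m_2\ne M_2&U,V&R_1+R_2&A+B\\
Y&m_0=M_0,\ m_1\ne M_1,\ m_2=M_2&U,V,V_2&R_1&A\\
Z&m_0=M_0,\ m_1=M_1,\ m_2\ne M_2&U,V,V_1&R_2&D
\end{array}
\]
In every row, $\rho\le I(V_1,V_2;O|T)$. Also $|\mc M|\le2^{n(\rho-\delta)}$, because a nonempty $\mc M$ has a varying index with $0<k_j\le n(R_j-\delta)$.

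Condition on $M$, the selected codewords and the outputs. For $m\in\mc M$, the codeword pair of $m$ then has law $p(v_1^n,v_2^n|T^n)$, so $L_O(m)$ has mean $p(O^n|T^n)$. Hence, w.h.p.,
\begin{equation}\label{eq:key}
\sum_{m\in\mc M}L_O(m)\overset{(a)}{\le}2^{n(\rho-\delta/2)}\,p(O^n|T^n)\overset{(b)}{<}L_O(M).
\end{equation}
Here $(a)$ fails with probability at most $2^{-n\delta/2}$ by Markov's inequality. Step $(b)$ is Hoeffding's inequality, since $\log[L_O(M)/p(O^n|T^n)]$ is a sum of $n$ i.i.d.\ bounded terms of mean $I(V_1,V_2;O|T)\ge\rho$.

The first three rows cover all triples with $(m_0,m_1)\ne K$. So the receiver is correct w.h.p.

\head{Equivocation computation.} Let $Q$ be the law of $Z^n$ given $\mc B$. Let $\pi=P(K|Z^n,\mc B)$ be the posterior probability of the pair actually sent. For large $n$, Bayes' rule gives, w.h.p.,
\begin{equation}\label{eq:post}
\pi=\frac{\sum_{m_2}L_Z(M_0,M_1,m_2)}{2^{k_0+k_1+k_2}\,Q(Z^n)}
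\overset{(c)}{\le}\frac{2}{2^{k_0+k_1+k_2}}\cdot\frac{L_Z(M)}{p(Z^n|U^n)}\cdot\frac{p(Z^n|U^n)}{Q(Z^n)}
\overset{(d)}{\le}2^{-n(\Delta-6\delta)}.
\end{equation}
Step $(c)$ is \eqref{eq:key} for the fourth row. In $(d)$, the first factor is at most $2^{4-n(\Delta+E-3\delta)}$. The second is w.h.p.\ at most $2^{n(E+\delta)}$ by Hoeffding's inequality. The third has mean at most $\sum_{z^n}p(z^n|U^n)=1$ given $\mc B$, so it is w.h.p.\ at most $2^{n\delta}$ by Markov's inequality.

The posterior probability of the message actually sent is
\[
P(W|Z^n,\mc B,f)=\pi+\sum_{\kappa\ne K}P(\kappa|Z^n,\mc B)\,\mathbf 1\{f(\kappa)=f(K)\}.
\]
Two distinct pairs have the same image with probability $(2^{k_0+k_1-k}-1)/(2^{k_0+k_1}-1)\le2^{-k}$. The average of this posterior over $f$ is therefore at most $\pi+2^{-k}$. By Jensen's inequality,
\begin{align}
I(W;Z^n|\mc B,f)&=\mathbb E\log\big(2^kP(W|Z^n,\mc B,f)\big)\notag\\
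&\le\mathbb E\log(1+2^k\pi)\le\log\big(1+2^{n(R-\Delta+6\delta)}\big)+o(1).\label{eq:leak}
\end{align}
The last step uses \eqref{eq:post}, together with $\log(1+2^k\pi)\le k+1$ on the exponentially unlikely event where \eqref{eq:post} fails.

Now fix $(\mc B,f)$ for which $I(W;Z^n)+n^2P_e^n$ is at most its mean. The mean of $n^2P_e^n$ tends to zero, so this sum also obeys the final bound in \eqref{eq:leak}. That bound is $O(n)$. Hence $P_e^n\to0$, and
\[
\liminf_{n\to\infty}\tfrac1nH(W|Z^n)\ge\min\{R,[\Delta-6\delta]^+\}.
\]
Letting $\delta\to0$ proves the first claim. For the second, note that $\Delta\le R^*$ because $N\le E$. If $R<\Delta$, take $\delta<(\Delta-R)/6$; the final bound in \eqref{eq:leak} then tends to zero. \hfill$\blacksquare$

\section{Proof of Theorem \ref{necessary}}\label{app:necessary}

\head{Part 1.} Let $(a_0,a_1,a_2)=(S-A-N,A,N)$ and $b_2=N$. Choose $b_0,b_1\ge0$ with sum $E-N$, taking $b_j\le a_j$ for all $j$ if $E\le S$, and $b_j\ge a_j$ for all $j$ otherwise. Then $\sum_j[a_j-b_j]^+=[S-E]^+$.

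Fix an integer $\ell>\max\{S,E\}$. The inputs are $X_1=\xi_1$ and $X_2=(\xi_0,\xi_2)$, where each $\xi_j$ is a string of $\ell$ bits. At each use, the channel draws independent uniform numbers $\theta_j\in[0,\ell]$. The $j$th component of $Y$ is $\xi_j$ if $\theta_j<a_j$, and an erasure otherwise. The output $Z$ is defined in the same way with $b_j$ in place of $a_j$. Independent uniform strings, with $U$ constant, $V=\xi_0$, $V_1=X_1$ and $V_2=X_2$, give the prescribed $S,A,E$ and $B=D=N$.

For any reliable sequence of codes, let $\Pi$ be the erasure pattern of both outputs. It is independent of the message and the inputs, and $Z^n$ reveals the only part of $\Pi$ on which it depends. Therefore
\[
H(W|Z^n)=H(W|Z^n,\Pi)\le H(W|Y^n)+H(Y^n|Z^n,\Pi).
\]
The first term is $o(n)$ by Fano's inequality. The second is at most the expected number of bits seen by the receiver alone, which is $n[S-E]^+$.

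\head{Part 2.} Let the inputs be binary and $F=\mathbf 1\{X_1\ne X_2\}$. Let $Y=X_1$ if $F=0$, and $Y=*$ otherwise. The output $Z$ consists of $F$ and a copy of $Y$ that is erased independently with probability $1/2$. Take $U$ constant and $V=V_1=V_2=X_1=X_2$ uniform. Then $R^*=S=1$, $N=0$ and $E=1/2$, so $(1/2,1/2)$ satisfies \eqref{eq:published} and \eqref{eq:missing}.

Suppose that this pair is achieved with deterministic conferences. By Fano's inequality,
\[
\frac n2-o(n)\le H(Y^n|Z^n)\le\frac12\sum_{i=1}^nH(Y_i|Y^{i-1},F_i)
\le\frac12\min\Big\{H(Y^n),\ \sum_{i=1}^n\Pr\{F_i=0\}\Big\}.
\]
Thus $H(Y^n)\ge n-o(n)$ and $\sum_i\Pr\{F_i=1\}=o(n)$.

Given $W$, the bits $X_{1,i}$ and $X_{2,i}$ are independent. They therefore differ with probability at least that of the less likely value of $X_{1,i}$. So the more likely value, which is a function of $W$, predicts $Y_i$ with error probability at most $2\Pr\{F_i=1\}$. Fano's inequality for each letter and the concavity of the binary entropy function give $H(Y^n|W)=o(n)$. Then $H(Y^n)\le H(W)+o(n)=n/2+o(n)$, a contradiction. \hfill$\blacksquare$

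\end{document}
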